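\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dSP}{\delta_{SP0}}
\newcommand{\dRT}{\delta_{RT0}}
\newcommand{\dPS}{\delta_{PS1}}
\newcommand{\dTR}{\delta_{TR1}}
\newcommand{\ulo}{\underline{u}}
\newcommand{\uhi}{\overline{u}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\title{\bf The Dynamic Capacity of the Commons\\ in Multi-Population Resource Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a commons survives is usually decided by holding extraction fixed and examining the steady state. We study a feedback-evolving game in which any number of responsible populations, each with its own policy, share a resource with greedy populations whose total extraction rate varies arbitrarily in time between a floor and a cap. We find the critical cap in closed form and call it the dynamic capacity. Below it, every extraction schedule sustains the resource in a time-average sense. Above it, for all but finitely many floors, some schedule causes a collapse or an oscillating tragedy from an open set of initial states. The dynamic capacity can be an arbitrarily small fraction of the static one. With a single responsible population, any cap below it keeps the resource bounded away from zero. In that setting we also revisit the policies known to avert a tragedy at steady state against many greedy players. For every large number of players, they admit an open-loop Nash equilibrium in long-run average payoffs that has the same limiting rates and payoffs as the static equilibrium, yet produces an oscillating tragedy.
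\end{abstract}

\section{Introduction}

Feedback-evolving games describe populations whose incentives depend on a resource that their own behavior restores or degrades \cite{weitz,tilman}. Their main use is to tell which environmental policies prevent a tragedy of the commons. In these models a tragedy takes one of two forms. The resource may collapse, or it may swing forever between abundance and ever deeper depletion.

A population rarely has the resource to itself. Paarporn and Nelson \cite{PN} asked how much extraction by an outsider a responsible population can withstand. Vahmian and Paarporn \cite{VP} let $M$ greedy populations choose their extraction rates strategically. They found that if the responsible policy rewards mutual cooperation, then the equilibrium resource level stays positive however large $M$ becomes. Both papers assume that each rate is set once and for all. A quota, however, only bounds a rate, and its holder decides when to use it.

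In this paper, we determine how much extraction a commons can withstand when the timing is left to the extractors. There are $K$ responsible populations with different policies, and the total greedy rate is any measurable function with values in a band $[\ulo,\uhi]$. Our primary contribution is an explicit threshold $u^\dagger$ for the cap $\uhi$ (Theorem~\ref{thm:main}). If $\uhi<u^\dagger$, the resource spends a positive fraction of time away from its extremes under every schedule. If $\uhi>u^\dagger$ and the floor $\ulo$ avoids a finite set, a tragedy can be induced from an open set of initial states. The threshold is read off from two monotone functions of one variable, whatever the dimension of the system.

Three consequences follow.
\begin{itemize}
\item For $K=1$, the model of \cite{VP}, any cap below $u^\dagger$ guarantees a uniform long-run lower bound on the resource. The threshold is smaller than the static capacity precisely for the policies that avert the tragedy in \cite{VP} (Proposition~\ref{prop:one}).
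\item For those policies and all large $M$, an oscillating tragedy occurs in an open-loop Nash equilibrium of the dynamic game with long-run average payoffs. No player in it ever exceeds its static equilibrium rate (Theorem~\ref{thm:nash}).
\item Two responsible populations that each withstand nearly their full static capacity alone may withstand almost nothing together (Section~\ref{sec:hetero}).
\end{itemize}

\noindent\textbf{Related works:} The closest results are \cite{PN,VP}, which treat one responsible population and constant rates. The autonomous single-population model is classified in \cite{weitz,ito}, and two-community models are studied in \cite{kawano,betz}. Time dependence has mostly been placed in the payoffs, through switching \cite{shu}, periodic forcing \cite{jiang}, or noise \cite{chen}. In \cite{PEWW}, numerically optimal time-varying incentives were found to produce oscillating tragedies. In ecology, switching between two favorable environments is known to be able to cause extinction \cite{BL}. General persistence criteria use average Lyapunov functions \cite{HS,PS}, and we apply that method when $K=1$. For general $K$ we instead compare time integrals at well-chosen instants. Passing to logarithmic coordinates near a heteroclinic cycle is classical \cite{HS}, and our bound on deviations in the dynamic game is a storage-function argument of the kind used in \cite{AAR}.

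Section~\ref{sec:prelim} recalls the single-population model, and Section~\ref{sec:model} introduces time-varying extraction. Section~\ref{sec:analysis} proves the main theorem. Section~\ref{sec:impact} derives its consequences.

\section{Preliminary: one responsible population}\label{sec:prelim}

Let $x\in[0,1]$ be the share of low consumers (cooperators) in a population and $n\in[0,1]$ the resource level. The model of \cite{weitz} is
\[
\dot x=x(1-x)g(x,n),\qquad \dot n=\epsilon n(1-n)\big(\theta x-\alpha(1-x)\big),
\]
with $\epsilon,\theta,\alpha>0$. The payoff advantage of low consumption is
\begin{equation}\label{eq:g}
\begin{gathered}
g(x,n)=(1-n)g^0(x)-n g^1(x),\\
g^0(x)=\dRT x+\dSP(1-x),\qquad g^1(x)=\dTR x+\dPS(1-x).
\end{gathered}
\end{equation}
Throughout, $\dTR,\dPS>0$, so high consumption pays when the resource is abundant. The pair $(\dSP,\dRT)$ is the population's \emph{policy}. Its entries are the incentives for unilateral and for mutual cooperation when the resource is depleted.

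\begin{definition}
A policy is \emph{responsible} if $\dSP>0$ and $\dRT\dPS<\dSP\dTR$.
\end{definition}

This includes every policy called responsible in \cite{VP}, where $\dRT$ is also bounded below. To a responsible policy we attach
\[
\lambda:=\frac{\max\{\dRT,0\}}{\dTR},\qquad \mu:=\frac{\dPS}{\dSP},\qquad \gamma:=\lambda\mu<1,\qquad
\bar x:=\frac{\dSP}{\dSP-\min\{\dRT,0\}} .
\]
Here $\bar x\in(0,1]$ is the level of cooperation approached when $n=0$.

In the \emph{static game} of \cite{VP}, $M$ players choose constant rates $u_i\ge0$, whose sum $u$ is subtracted from $\theta x-\alpha(1-x)$. Player $i$ earns $u_i$ times the steady-state resource level. For $\dRT>0$ this level is taken to be $\nu\big(\frac{\alpha+u}{\alpha+\theta}\big)$ if $u\le\theta$ and zero otherwise, where
\begin{equation}\label{eq:nu}
\nu(x):=\frac{g^0(x)}{g^0(x)+g^1(x)},\qquad \hat n:=\nu(1)=\frac{\dRT}{\dRT+\dTR}.
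\end{equation}
The function $\nu$ is decreasing because $\gamma<1$.

\begin{theorem}[adapted from \cite{VP}]\label{thm:VP}
Let the policy be responsible in the sense of \cite{VP}. If $\dRT>0$, then for all large $M$ the profile $u_i=\theta/M$ is a Nash equilibrium of the static game, with resource level $\hat n>0$. If $\dRT\le0$, the resource level in the symmetric equilibrium tends to zero as $M\to\infty$.
\end{theorem}

\section{Model: Time-varying extraction with multiple populations}\label{sec:model}

Consider $K\ge1$ populations with responsible policies, whose parameters carry an index $k$. They share the resource with $M$ greedy populations. Cooperation dies out in a greedy population \cite{VP}, and we take it to be absent from the start. The high-level agent of greedy population $i$ picks a \emph{schedule}, a measurable and locally bounded function $u_i(t)\ge0$. With $u:=\sum_i u_i$, the dynamics are
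\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x_k&=x_k(1-x_k)g_k(x_k,n),\qquad k=1,\dots,K,\\
\dot n&=\epsilon n(1-n)\Big(\sum_k W_k\xi_k-A-u(t)\Big),
\end{aligned}
\end{equation}
where $\xi_k:=x_k/\bar x_k$, $W_k:=(\alpha_k+\theta_k)\bar x_k$ and $A:=\sum_k\alpha_k$. Initial states are always taken in the invariant set $(0,1)^{K+1}$. Given a floor and a cap $0\le\ulo\le\uhi$, a total schedule is \emph{admissible} if $u(t)\in[\ulo,\uhi]$ for all $t$.

If $x_k>\bar x_k$, then $g_k<0$ for every $n$. Hence $\limsup_t\xi_k\le1$, and every solution enters and remains in
\[
\mathcal X:=\{x_k\le(1+\bar x_k)/2\text{ for all }k\}.
\]
It also follows that $n\to0$ under any constant rate above the \emph{static capacity}
\[
\Theta:=\sum_kW_k-A .
\]

\begin{definition}
The resource is \emph{sustained in the mean} if $\liminf_{T\to\infty}\frac1T\int_0^Tn(1-n)\,dt>0$. It \emph{collapses} if $n\to0$. It undergoes an \emph{oscillating tragedy with depleted fraction} $\phi\in(0,1)$ if
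\[
\frac1T\int_0^Tn(1-n)\,dt\to0\qquad\text{and}\qquad\frac1T\int_0^T(1-n)\,dt\to\phi .
\]
\end{definition}

In an oscillating tragedy, the resource is below any given level in $(0,1)$ for a fraction $\phi$ of the time. Being sustained in the mean excludes both kinds of tragedy.

\subsection*{Dynamic extraction game}

Fix an initial state. In the \emph{dynamic game}, the $M$ agents choose their schedules simultaneously (open loop), and agent $i$ receives its long-run harvest
\[
J_i:=\liminf_{T\to\infty}\frac1T\int_0^Tu_i(t)n(t)\,dt .
\]
If the rates are constant and $n$ converges, this is the rate times the limiting resource level, as in the static game.

\section{Analysis and Main Results}\label{sec:analysis}

A population that has cooperated for a long time has few defectors left to imitate, so it is slow to change. The same holds with the roles reversed. We measure this inertia by the \emph{credit} and the \emph{debt}
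\[
c_k:=\frac{-\log(1-x_k)}{\dTR^k}\ge0,\qquad d_k:=\frac{-\log x_k}{\dSP^k}\ge0 .
\]
Roughly, $c_k$ is how long population $k$ keeps cooperating in a boom ($n\approx1$), and $d_k$ is how long it keeps defecting in a bust ($n\approx0$). A unit of time spent cooperating in a bust earns credit $\lambda_k$. A unit spent defecting in a boom adds debt $\mu_k$.

Suppose that busts last $r$ times as long as booms, and that population $k$ cooperates for a fraction $f_k^+$ of each boom and $f_k^-$ of each bust. Its credit and debt balance when
\begin{equation}\label{eq:balance}
f_k^+=\lambda_k r f_k^-,\qquad r(1-f_k^-)=\mu_k(1-f_k^+).
\end{equation}
This motivates the following definitions, in which $[\cdot]_0^1$ denotes truncation to $[0,1]$:
\begin{equation}\label{eq:Phi}
f_k^+(r):=\Big[\frac{\lambda_k(r-\mu_k)}{1-\gamma_k}\Big]_0^1,\qquad
f_k^-(r):=\Big[\frac{1-\mu_k/r}{1-\gamma_k}\Big]_0^1,\qquad
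\Phi^\pm(r):=\sum_kW_kf_k^\pm(r)-A .
\end{equation}
For a given $r>0$, population $k$ is of exactly one of three types.
\begin{itemize}
\item It is \emph{idle} if $r<\mu_k$. Then $f_k^\pm=0$.
\item It is \emph{loyal} if $\lambda_kr>1$. Then $f_k^\pm=1$.
\item It is \emph{switching} otherwise. Then \eqref{eq:balance} holds.
\end{itemize}
The functions $\Phi^+\le\Phi^-$ are continuous and nondecreasing, and both equal $-A$ for small $r$. We write $\Phi^-(\infty)=\Theta$ for the limit.

\begin{definition}\label{def:cap}
The \emph{dynamic capacity} for the floor $\ulo$ is
\[
u^\dagger:=\Phi^-(r^\dagger),\qquad r^\dagger:=\sup\{r>0:\Phi^+(r)<\ulo\}\in(0,\infty].
\]
The floor is \emph{regular} if $\Phi^+$ does not equal $\ulo$ on any interval of positive length.
\end{definition}

Since $\Phi^+$ is piecewise linear with finitely many pieces, all but finitely many floors are regular.

We first make the accounting rigorous for arbitrary schedules. For a time interval of length $t$, let $\Delta$ denote the change over the interval, and set
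\[
N:=\int n,\quad D:=\int(1-n),\quad N_k:=\int n\xi_k,\quad D_k:=\int(1-n)\xi_k,\quad E:=\int n(1-n).
\]
Errors will be measured by $\rho:=(1+t)^{2/3}(1+E)^{1/3}$. Note that $\rho\ge1+E$.

\begin{lemma}\label{lem:account}
On any interval on which the solution lies in $\mathcal X$, and for any admissible schedule,
\begin{align}
\textstyle\int\xi_k|1-\xi_k|&=O(\rho),\label{eq:pure}\\
\Delta c_k&=\lambda_kD_k-N_k+O(\rho),\label{eq:credit}\\
\Delta d_k&=\mu_k(N-N_k)-(D-D_k)+O(\rho).\label{eq:debt}
\end{align}
The implied constants depend only on the model parameters and on $\uhi$.
\end{lemma}

\begin{proof}
We drop the index $k$ from the parameters. Let $P$ be an antiderivative of $g^0$. By \eqref{eq:g} and $\dot n=O(n(1-n))$,
\begin{align*}
\tfrac{d}{dt}(nx)&=-n\,x(1-x)g^1(x)+O(n(1-n)),\\
\tfrac{d}{dt}\big((1-n)P(x)\big)&=(1-n)\,x(1-x)g^0(x)^2+O(n(1-n)).
\end{align*}
The differentiated quantities are bounded, and $g^1$ is bounded away from zero. Integrating the first identity, and then using it in the second, gives
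\begin{equation}\label{eq:two}
\int n\,x(1-x)=O(1+E),\qquad \int x(1-x)g^0(x)^2=O(1+E).
\end{equation}
On $\mathcal X$ we have $(\xi|1-\xi|)^3\le Cx(1-x)g^0(x)^2$. Indeed, if $\dRT>0$, then $\xi=x$ and $g^0$ is bounded away from zero. If $\dRT\le0$, then $g^0=\dSP(1-\xi)$, and either $\xi=x$ or $1-x$ is bounded away from zero. H\"older's inequality now gives \eqref{eq:pure}.

For the other two claims we use $\dTR\dot c=xg$ and $\dSP\dot d=-(1-x)g$.

\noindent\underline{\textbf{Case 1:} $\dRT\ge0$.} Here $\xi=x$, and
\begin{align*}
xg&=\dRT(1-n)x-\dTR nx+O(x(1-x)),\\
-(1-x)g&=\dPS n(1-x)-\dSP(1-n)(1-x)+O(x(1-x)).
\end{align*}
Integrate and apply \eqref{eq:pure}.

\noindent\underline{\textbf{Case 2:} $\dRT<0$.} Now $1-x$ is bounded away from zero, so $c$ is bounded and $N_k=O(\rho)$ by \eqref{eq:two}. As $\lambda=0$, this is \eqref{eq:credit}. Also $(1-x)g^1=\dPS+O(\xi)$ and $(1-x)g^0=\dSP(1-\xi)+O(\xi|1-\xi|)$. Integrating gives \eqref{eq:debt}.
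\end{proof}

We use the following consequences without further comment. First, $\int(\xi_k-1)^+=O(\rho)$, so $N_k\le N+O(\rho)$ and $D_k\le D+O(\rho)$. On a subinterval where $\xi_k\le\frac12$, we have $\int\xi_k=O(\rho)$ and $c_k=O(1)$. On one where $\xi_k\ge\frac12$, we have $\int|1-\xi_k|=O(\rho)$ and $d_k=O(1)$.

The functions $\Phi^\pm$ were derived from periodic cycles, but a schedule may combine cycles on many time scales. The next lemma shows that this does not help the extractors.

\begin{lemma}\label{lem:safe}
Suppose that $\Phi^+(r)<\ulo$ and $\Phi^-(r)>\uhi$ for some $r>0$. Then there is $e_0>0$ such that $\liminf_T\frac1T\int_0^Tn(1-n)\,dt\ge e_0$ for every admissible schedule and every initial state.
\end{lemma}

\begin{proof}
Let $\sigma>0$ be the smaller of the two margins in the hypothesis. Shift time so that the solution starts in $\mathcal X$. Fix a horizon $T$, and let $\rho$ refer to $[0,T]$. Take $T$ so large that $\rho$ exceeds the initial values of all $c_k$ and $d_k$, and of $-\log n$ and $-\log(1-n)$. Below, $N,D,N_k,D_k$ are integrals over $[0,t]$ with $t\le T$. Constants do not depend on the schedule, the initial state, or $T$.

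Since credit and debt are nonnegative, Lemma~\ref{lem:account} gives
\begin{align}
N_k&\le\lambda_kD_k+C\rho,\label{eq:i1}\\
D-D_k&\le\mu_k(N-N_k)+C\rho.\label{eq:i2}
\end{align}
Up to $O(\rho)$, \eqref{eq:i1} is an equality when $\xi_k(t)\le\frac12$, and \eqref{eq:i2} is an equality when $\xi_k(t)\ge\frac12$. Both are such equalities at $t=0$.

Integrating the derivatives of the nonnegative functions $-\log(1-n)$ and $-\log n$ gives
\[
\sum_kW_kN_k\ge(A+\ulo)N-C\rho,\qquad\sum_kW_kD_k\le(A+\uhi)D+C\rho .
\]
In terms of $y_k:=N_k-f_k^+(r)N$ and $z_k:=D_k-f_k^-(r)D$, it follows that
\begin{equation}\label{eq:res}
\sum_kW_ky_k\ge\sigma N-C\rho,\qquad\sum_kW_kz_k\le-\sigma D+C\rho .
\end{equation}
Let $\beta\in(0,1)$ be a small constant, to be chosen last. By continuity, one of three cases occurs.

\noindent\underline{\textbf{Case 1:} $D=rN$ at some $t\in[\beta T,T]$.} We claim that at this time
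\begin{equation}\label{eq:key}
ry_k\le z_k+C\rho\qquad\text{for every }k.
\end{equation}
If $k$ is idle, then $y_k\le\lambda_kz_k+C\rho$ by \eqref{eq:i1}, with $z_k\ge0$ and $\lambda_kr<1$. If $k$ is loyal, then $\mu_ky_k\le z_k+C\rho$ by \eqref{eq:i2}, with $y_k\le C\rho$ and $r>\mu_k$. Each of these gives \eqref{eq:key}.

If $k$ is switching, then \eqref{eq:balance} turns \eqref{eq:i1} and \eqref{eq:i2} into
\[
y_k\le\lambda_kz_k+C\rho,\qquad\mu_ky_k\le z_k+C\rho .
\]
For $z_k\ge0$, use the first inequality and $\lambda_kr\le1$. For $z_k<0$, use the second and $r/\mu_k\ge1$. This proves \eqref{eq:key}.

Combining \eqref{eq:key} with \eqref{eq:res} yields $2\sigma D\le C\rho$. Since $D=rt/(1+r)$, we get $\beta T\le C\rho$.

\noindent\underline{\textbf{Case 2:} $D<rN$ on $[\beta T,T]$.} Then $D\le rN+\beta T$ on all of $[0,T]$. For each $k$, let $t_k$ be the last time in $[0,T]$ with $\xi_k\ge\frac12$, or $0$ if there is none. Then $N_k(T)\le N_k(t_k)+C\rho$. At $t_k$, \eqref{eq:i2} is an equality up to $O(\rho)$. Substituting it into \eqref{eq:i1} gives, at that time,
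\[
(1-\gamma_k)N_k\le\lambda_k(D-\mu_kN)+C\rho\le\lambda_k(r-\mu_k)^+N+C(\beta T+\rho).
\]
As $N$ is nondecreasing and $N_k\le N+C\rho$, we obtain $y_k(T)\le C(\beta T+\rho)$. By \eqref{eq:res} and $N(T)>T/(1+r)$, this implies $T\le C(\beta T+\rho)$.

\noindent\underline{\textbf{Case 3:} $D>rN$ on $[\beta T,T]$.} Then $N\le D/r+\beta T$ on $[0,T]$. Let $t_k$ be the last time with $\xi_k\le\frac12$, or $0$ if there is none. After $t_k$, the quantity $D-D_k$ changes by $O(\rho)$. At $t_k$, \eqref{eq:i1} is an equality up to $O(\rho)$. Substituting it into \eqref{eq:i2} gives, at that time,
\[
(1-\gamma_k)(D-D_k)\le\mu_k(N-\lambda_kD)+C\rho\le\mu_k(1/r-\lambda_k)^+D+C(\beta T+\rho).
\]
Now $1-f_k^-=[\mu_k(1/r-\lambda_k)/(1-\gamma_k)]_0^1$ and $D_k\ge0$, so $z_k(T)\ge-C(\beta T+\rho)$. By \eqref{eq:res} and $D(T)>rT/(1+r)$, again $T\le C(\beta T+\rho)$.

The constants do not depend on $\beta$, so we may fix $\beta$ with $C\beta\le\frac12$. In every case $T\le C'\rho$. By the definition of $\rho$, this gives $\liminf E/T\ge(C')^{-3}$.
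\end{proof}

For the converse, we need to know how a population responds to a single long boom or bust.

\begin{lemma}\label{lem:phase}
In the setting of Lemma~\ref{lem:account}, on the interval $[0,t]$,
\[
N_k=\min\{t,c_k(0)\}+O(\rho+D),\qquad t-D_k=\min\{t,d_k(0)\}+O(\rho+N).
\]
\end{lemma}

\begin{proof}
For the first formula, work up to errors $O(\rho+D)$. Lemma~\ref{lem:account} gives $N_k=c_k(0)-c_k(t)$ and $\mu_k(t-N_k)=d_k(t)-d_k(0)$. Hence $N_k\le\min\{t,c_k(0)\}$. One of $c_k(t)$ and $d_k(t)$ is $O(1)$, so either $N_k\ge c_k(0)$ or $N_k\ge t$.

For the second, work up to errors $O(\rho+N)$. By \eqref{eq:debt}, $s-D_k(s)=d_k(0)-d_k(s)$ for all $s\le t$. Hence $t-D_k\le\min\{t,d_k(0)\}$. If $\xi_k<\frac12$ throughout, then $D_k=0$. Otherwise $d_k(s)=O(1)$ for some $s$, and $t-D_k(t)\ge s-D_k(s)=d_k(0)$.
\end{proof}

\begin{lemma}\label{lem:unsafe}
Suppose that $\Phi^+(r)>\ulo$ and $\Phi^-(r)<\uhi$, where $r\ne\mu_k$ and $\lambda_kr\ne1$ for all $k$. Then from each state in a nonempty open set, some admissible piecewise constant schedule produces an oscillating tragedy with depleted fraction $r/(1+r)$.
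\end{lemma}

\begin{proof}
Choose $\eta>0$ with $\ulo+2\eta\le\Phi^+(r)\le\Phi^-(r)\le\uhi-2\eta$. Let $q:=\log\frac n{1-n}$, so that $\dot q=\epsilon(\sum_kW_k\xi_k-A-u)$. A switching population has $f_k^+<1$ and $0<f_k^-<1$, and it has $f_k^+>0$ exactly when $\lambda_k>0$.

Fix a small $\zeta>0$. Call a state in $\mathcal X$ \emph{$T$-ready} if $|q|\le\sqrt T$ and
\begin{itemize}
\item $c_k\ge2T$ for loyal $k$,
\item $d_k\ge rT$ for idle $k$,
\item $|c_k-f_k^+T|\le\zeta T$ and $d_k\le\zeta T$ for switching $k$.
\end{itemize}
For large $T$, these states contain a nonempty open set. We will steer any $T$-ready state to a $(T+1)$-ready state through one boom and one bust. Below, $c_k$ and $d_k$ are the starting values. All error terms are uniform over $T$-ready states, because the constants in Lemmas~\ref{lem:account} and~\ref{lem:phase} do not depend on the state.

\noindent\underline{\textbf{Step 1:} the boom.} Let $F(t):=\sum_kW_k\min\{t,c_k\}$ and $v:=F(T)/T-A$. For small $\zeta$ and large $T$, we have $|v-\Phi^+(r)|\le\eta$. Apply $u=v-\eta$ until time $T/2$, and $u=v+\eta$ afterwards. Both values are admissible.

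The non-idle populations with $\lambda_k>0$ start with credit at least a constant times $T$. Credit changes at a bounded rate, so they have $\xi_k=1-o(1)$ on $[0,sT]$ for some fixed $s\in(0,\frac12)$. The other populations contribute only $O(\zeta)$ to $F(T)/T$. Thus $\dot q\ge\epsilon\eta/2$ on $[0,sT]$, and $q$ exceeds $\sqrt T$ after time $O(\sqrt T)$.

End the boom at the first time $\tau>sT$ at which $q=\sqrt T$. Up to time $\min\{\tau,2T\}$ we have $E\le D=O(\sqrt T)$, so $\rho=o(T)$. On that interval, Lemma~\ref{lem:phase} gives
\[
q(t)/\epsilon=\Big(F(t)-\frac tTF(T)\Big)+\eta\min\{t,T-t\}+o(T).
\]
Since $F$ is concave and $F(0)=0$, the bracket is nonnegative for $t\le T$ and nonpositive for $t\ge T$. Therefore $\tau=T+o(T)$. By Lemma~\ref{lem:account}, the boom ends with
\begin{equation}\label{eq:mid}
c_k'=(c_k-T)^++o(T),\qquad d_k'=d_k+\mu_k(T-c_k)^++o(T).
\end{equation}
For loyal $k$ the credit is still large, so $d_k'=O(1)$. For idle $k$ we have $d_k'>rT$. For switching $k$, \eqref{eq:balance} gives $d_k'=r(1-f_k^-)T+O(\zeta T)$, so $d_k'/T$ lies in a compact subinterval of $(0,r)$.

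\noindent\underline{\textbf{Step 2:} the bust.} Reset the clock. Let $H(t):=\sum_kW_k(t-d_k')^+$ and $v':=H(rT)/(rT)-A$. Then $|v'-\Phi^-(r)|\le\eta$. Apply $u=v'+\eta$ until time $rT/2$, and $u=v'-\eta$ afterwards.

Every non-loyal population has debt at least a constant times $T$, so it has $\xi_k=o(1)$ on $[0,s'T]$ for some fixed $s'\in(0,r/2)$. Hence $\dot q\le-\epsilon\eta/2$ there, and $q$ drops below $-\sqrt T$ after time $O(\sqrt T)$. End the bust when $q$ first returns to $-\sqrt T$. Up to that time, or up to $2rT$ if that is sooner, $E\le N=O(\sqrt T)$. Lemma~\ref{lem:phase} gives
\[
q(t)/\epsilon=\Big(H(t)-\frac t{rT}H(rT)\Big)-\eta\min\{t,rT-t\}+o(T).
\]
Since $H$ is convex and $H(0)=0$, the bust lasts $rT+o(T)$. It ends with
\begin{equation}\label{eq:end}
c_k''=c_k'+\lambda_k(rT-d_k')^++o(T),\qquad d_k''=(d_k'-rT)^++o(T).
\end{equation}

\noindent\underline{\textbf{Step 3:} iteration.} Combine \eqref{eq:mid} and \eqref{eq:end}. For loyal and for idle $k$, respectively,
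\[
c_k''=c_k+(\lambda_kr-1)T+o(T)\ge2(T+1),\qquad d_k''=d_k+(\mu_k-r)T+o(T)\ge r(T+1).
\]
For switching $k$ we have $d_k''=o(T)$. Also $\lambda_kd_k=O(1)$, since either $\lambda_k=0$ or $c_k$ is large. Using $\lambda_k(r-\mu_k)=(1-\gamma_k)f_k^+$, we obtain
\[
c_k''-f_k^+T=\gamma_k(c_k-f_k^+T)+o(T).
\]
Because $\gamma_k<1$, the new state is $(T+1)$-ready for all large $T$.

Repeat the cycle with $T+1,T+2,\dots$. The cycle with parameter $T$ has length $(1+r)T+o(T)$, and on it $D=rT+o(T)$ and $E=o(T)$. The length of a cycle is eventually negligible compared with the elapsed time, so the time averages converge as claimed.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} with any number of responsible populations, and let $u^\dagger$ be the dynamic capacity for the floor $\ulo$.

\noindent 1) If $\uhi<u^\dagger$, the resource is sustained in the mean for every admissible schedule and every initial state. The lower bound on the long-run average of $n(1-n)$ is uniform in both.

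\noindent 2) Suppose that $\uhi>u^\dagger$ and $\ulo$ is regular.
\begin{itemize}
\item[(a)] If $r^\dagger=\infty$, the constant rate $\uhi$ collapses the resource from every initial state.
\item[(b)] If $r^\dagger<\infty$, then from each state in a nonempty open set, some admissible schedule produces an oscillating tragedy.
\end{itemize}
\end{theorem}

\begin{proof}
For item 1, take $r<r^\dagger$ with $\Phi^-(r)>\uhi$. Then $\Phi^+(r)<\ulo$, and Lemma~\ref{lem:safe} applies. In item 2a, $\uhi>u^\dagger=\Theta$. In item 2b, regularity gives $\Phi^+(r)>\ulo$ for all $r>r^\dagger$, and continuity gives $\Phi^-(r)<\uhi$ for $r$ near $r^\dagger$. Choose such an $r$ outside the finite set excluded in Lemma~\ref{lem:unsafe}.
\end{proof}

The threshold does not depend on the time scale $\epsilon$. It is attained by alternating restraint with pressure. Extraction near the floor prolongs a boom, during which cooperators disappear. Extraction near the cap then deepens the bust before they return.

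The theorem also justifies calling $\Theta$ the static capacity. Let $\ulo=\uhi<\Theta$. If $r^\dagger=\infty$, item 1 applies. Otherwise $u^\dagger\ge\Phi^+(r^\dagger)=\ulo$, with equality only if every $f_k^\pm(r^\dagger)$ is $0$ or $1$. So all but finitely many constant rates below $\Theta$ sustain the resource in the mean.

\section{Impact of time-varying extraction}\label{sec:impact}

\subsection{One responsible population}

Let $K=1$ and $w:=\alpha+\theta$. Here the capacity is elementary, and the guarantee below it is stronger.

\begin{proposition}\label{prop:one}
Let $K=1$ and $0\le\ulo<\Theta$. Then $\ulo$ is regular, and the following hold.

\noindent 1) If $\dRT\le0$, then $u^\dagger=\Theta=\dfrac{\theta\dSP+\alpha\dRT}{\dSP-\dRT}$.

\noindent 2) If $\dRT>0$, then $u^\dagger<\Theta=\theta$, and $u^\dagger$ solves
\begin{equation}\label{eq:odds}
\frac{\alpha+u^\dagger}{\theta-u^\dagger}=\frac{\dSP\dTR}{\dRT\dPS}\cdot\frac{\alpha+\ulo}{\theta-\ulo}.
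\end{equation}
For $\ulo=0$, this is $u^\dagger=\alpha\theta(1-\gamma)/(\alpha+\gamma\theta)$.

\noindent 3) If $\uhi<u^\dagger$, there is $n_{\min}>0$ such that $\liminf_tn(t)\ge n_{\min}$ for every admissible schedule and every initial state.
\end{proposition}

\begin{proof}
Put $x_u:=(\alpha+u)/w$, and write $x_-$ and $x_+$ for its values at $\ulo$ and $\uhi$. The only values that $\Phi^+$ can take on an interval are $-\alpha$ and $\theta$, so $\ulo$ is regular. If $\dRT\le0$, then $\Phi^+\equiv-\alpha$ and $r^\dagger=\infty$. If $\dRT>0$, then $f^+(r^\dagger)=x_-$, and \eqref{eq:Phi} gives $f^-(r^\dagger)=x_-/(x_-+\gamma(1-x_-))$. This is \eqref{eq:odds}.

For item 3, we construct an average Lyapunov function. In both cases, $\uhi<u^\dagger$ implies $x_+<\bar x$ and $\gamma x_+(1-x_-)<x_-(1-x_+)$. We can therefore choose positive $\kappa,a_0,a_1$ with
\[
\frac{\lambda(1-x_-)}{1-x_+}<\kappa<\frac{x_-}{\mu x_+},\qquad
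\kappa x_+<a_0<\frac{x_-}\mu,\qquad
a_1>1-x_-,\qquad\lambda a_1<\kappa(1-x_+).
\]
Let $V:=a_1c+a_0d-\frac1{\epsilon w}\big(\log(1-n)+\kappa\log n\big)$, a sum of nonnegative terms. Its derivative along solutions is
\[
h(x,n,u):=\Big(\frac{a_1x}{\dTR}-\frac{a_0(1-x)}{\dSP}\Big)g(x,n)+\big(n-\kappa(1-n)\big)(x-x_u),
\]
which is smooth on the closed square. At the corners $(0,0)$, $(0,1)$, $(1,1)$ and $(1,0)$, it is at most
\[
\kappa x_+-a_0,\qquad\mu a_0-x_-,\qquad1-x_--a_1,\qquad\lambda a_1-\kappa(1-x_+),
\]
respectively. All four are negative. If $\dRT<0$, there is one more boundary fixed point, $(\bar x,0)$, and there $h\le-\kappa(\bar x-x_+)<0$.

A solution on the boundary moves monotonically along an edge. The time it spends outside any given neighborhood of these fixed points is bounded, uniformly in the schedule and the starting point. So there is $\tau$ with $\int_0^\tau h\le-2$ along every boundary solution. By Gronwall's inequality, $\int_0^\tau h\le-1$ along every solution that starts close enough to the boundary, again uniformly in the schedule.

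Thus $V(t+\tau)\le V(t)-1$ whenever $V(t)$ exceeds some fixed $V_0$. Hence $\limsup V\le V_0+2\tau\max|h|$, which bounds $-\log n$.
\end{proof}

For example, take $\theta=1$, $\alpha=0.4$, $\dTR=2.1$ and $\dPS=2$ as in \cite{VP}, with the policy $(\dSP,\dRT)=(2,0.8)$. The static capacity is $1$, while the dynamic capacity for $\ulo=0$ is about $0.317$.

No elaborate schedule is needed to exploit this gap. Let $\dRT>0$ and $u^\dagger<\uhi<\theta$, and suppose effort rises as the stock falls, according to $u=\uhi-(\uhi-\ulo)n$. The four corners then form a cycle of saddles. The product of its contracting rates divided by the product of its expanding rates is $\gamma x_+(1-x_-)/(x_-(1-x_+))>1$. By the classical criterion for planar saddle cycles, it attracts nearby interior solutions.

\subsection{Tragedy in equilibrium}

Theorem~\ref{thm:main} describes what the extractors are able to do. We now show that, in the regime where Theorem~\ref{thm:VP} sustains the resource, an oscillating tragedy is also consistent with their incentives.

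\begin{theorem}\label{thm:nash}
Let $K=1$ and $\dRT>0$. Suppose that $u_i=\theta/M$ is a Nash equilibrium of the static game, as it is for all large $M$. Fix any initial state.

\noindent 1) Under the constant profile $u_i=\theta/M$, each player has $J_i<\theta\hat n/M$.

\noindent 2) There is a function $\omega(t)\in[0,\theta/M]$ with $\omega(t)\to0$ such that every profile of schedules
\[
u_i(t)=\theta/M-\omega_i(t),\qquad\omega_i\ge0,\qquad\textstyle\sum_i\omega_i=\omega,
\]
is a Nash equilibrium of the dynamic game. In it, $J_i=\theta\hat n/M$ for all $i$, and the resource undergoes an oscillating tragedy with depleted fraction $1-\hat n$.
\end{theorem}

\begin{proof}
Let $p:=\log\frac x{1-x}$, $q:=\log\frac n{1-n}$ and $m:=g^0+g^1>0$. When the total rate is $\theta-\omega$,
\begin{equation}\label{eq:pq}
\dot p=m(x)\big(\nu(x)-n\big),\qquad\dot q=\epsilon\big(\omega-w(1-x)\big).
\end{equation}

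\noindent\underline{\textbf{Step 1:} constant rates.} With $\omega=0$, the resource is decreasing. Suppose that $n\ge\hat n$ forever. Then $\dot p\le C(1-x)$, so $\frac d{dt}(1-x)\ge-C(1-x)^2$. This gives $\int_0^\infty(1-x)=\infty$ and $q\to-\infty$, a contradiction. So $n$ falls below $\hat n$, which proves item 1. From then on $\dot p$ is bounded below by a positive constant. Hence $p\to\infty$ and $q$ has a finite limit.

\noindent\underline{\textbf{Step 2:} the schedule.} Choose $B,b>0$ such that $\dot p\le-b$ when $q\ge B$, and $\dot p\ge b$ when $q\le-B$. We run cycles $j=j_0,j_0+1,\dots$, where $j_0\ge M/\theta$ is large. Cycle $j$ starts with $p=j^3$, $q<j$ and $|q|=O(j)$. By Step 1, keeping $\omega=0$ leads to such a state for $j_0$.

First set $\omega=1/j$ until $q=j$. As long as $p\ge j^3/2$, we have $\dot q\ge\epsilon/(2j)$. So this stage lasts $O(j^2)$, and $p=j^3+O(j^2)$ throughout it.

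Then set $\omega=0$ until $p$ has become negative and climbed back to $(j+1)^3$. In this stage $q$ decreases, at a rate of at least $\epsilon w/2$ whenever $p\le0$. While $q\ge B$, we have $\dot p\le-b$, and so
\begin{equation}\label{eq:fall}
j-q=\epsilon w\int(1-x)\,dt\le\frac{\epsilon w}b\log(1+e^{-p}).
\end{equation}
Thus $p$ reaches $0$ within time $O(j^3)$, with $q=j-O(1)$. After a further time $O(j)$, $q$ reaches $B$. At that moment $-p$ is of exact order $j$, by \eqref{eq:fall} and the boundedness of $\dot p$. Then $q$ passes $-B$ in bounded time, after which $\dot p\ge b$. So $p$ returns to $0$ after a time of exact order $j$, and by then $-q$ is of exact order $j$. Finally, $p$ climbs to $(j+1)^3$ in a time of exact order $j^3$, while $q$ changes by $O(1)$. The constants in the final bound on $q$ do not depend on where $q$ began the cycle, so the construction can be repeated.

Cycle $j$ has length of order $j^3$, and the elapsed time grows like $j^4$. For any fixed $B'\ge B$, the cycle spends time $O(j)$ in $\{|q|\le B'\}$. Hence the time average of $n(1-n)$ tends to zero. Moreover, $p$ and $q$ are $o(t)$. By the second equation in \eqref{eq:pq}, the average of $1-x$ tends to zero. The first equation reads $\dot p=m(1)(\hat n-n)+O(1-x)$, so the average of $n$ tends to $\hat n$. This gives the oscillating tragedy. Since $u_i\to\theta/M$, it also gives $J_i=\theta\hat n/M$.

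\noindent\underline{\textbf{Step 3:} deviations.} Let player $i$ use an arbitrary schedule $u_i$, and set $G(x):=\theta/M-w(1-x)$. The other players' rates tend to $\theta/M$, so
\[
-\tfrac d{dt}\log(1-n)=\epsilon n\big(G(x)-u_i+o(1)\big).
\]
As $-\log(1-n)\ge0$, we get $\int_0^Tu_in\le\int_0^TnG(x)+o(T)$.

Let $\Psi$ be an antiderivative of $G(x)/(x(1-x)m(x))$. It is bounded below on $(0,1)$, because $G(0)<0<G(1)$. Along the solution, $\frac d{dt}\Psi(x)=G(x)(\nu(x)-n)$. Therefore
\[
\int_0^Tu_in\,dt\le\int_0^T\nu(x)G(x)\,dt+o(T).
\]
If $G(x)<0$, the integrand on the right is negative. If $G(x)\ge0$, it is the static payoff of the constant rate $G(x)\le\theta/M$ against opponents who play $\theta/M$. That payoff is at most $\theta\hat n/M$ by hypothesis. Hence $J_i\le\theta\hat n/M$.
\end{proof}

One player may do all the withholding, by taking $\omega_i=\omega$. So, against the constant profile, causing an oscillating tragedy is a best response, and it pays strictly more than keeping the constant rate. The theorem does not assert that every best response, or every equilibrium, is tragic. It shows that the static resource level $\hat n$ can be realized as the fraction of time during which there is any appreciable resource.

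\subsection{Several responsible populations}\label{sec:hetero}

Static capacities add across populations, but dynamic capacities do not. Take $K=2$, $\ulo=0$, $\alpha_k=1$ and $\theta_k=1+s$ with $s>0$. For $\gamma\in(0,1)$, choose policies with $(\lambda_1,\mu_1)=(1,\gamma)$ and $(\lambda_2,\mu_2)=(\gamma/2,2)$. By Proposition~\ref{prop:one}, either population alone has dynamic capacity
\[
\frac{(1+s)(1-\gamma)}{1+\gamma(1+s)} .
\]
Together they have $\Phi^+(1)=\Phi^-(1)=s$, so $r^\dagger<1$ and $u^\dagger<s$. The floor is regular, and $u^\dagger/\Theta\to0$ as $s\to0$.

For $s=\gamma=0.01$, each population alone withstands a cap of about $0.99$. The pair has static capacity $2.02$ and dynamic capacity below $0.01$. If both adopted the same one of the two policies, \eqref{eq:Phi} would give about $1.98$. The loss arises because the extractors can choose a rhythm at which population 2 stays idle.

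Finally, for $K\ge2$, item 1 of Theorem~\ref{thm:main} cannot in general be strengthened to a lower bound on $n(t)$.

\begin{proposition}\label{prop:crash}
There is a system with $K=2$ and $\uhi<u^\dagger$ in which, from every initial state, some admissible schedule gives $\liminf_tn(t)=0$.
\end{proposition}

\begin{proof}
Take $\alpha_k=1$, $\theta_k=3$, $g_1=1-x_1-2n$ and $g_2=1-x_2-10n$. Both policies have $\dSP=1$ and $\dRT=0$. For the band $[0,3]$, we have $u^\dagger=\Theta=6$. Under $u=0$, the nonnegative function
\[
V=-\log\big(x_1(1-x_1)\big)-\tfrac25\log(1-x_2)-\tfrac1{4\epsilon}\log\big(n(1-n)^3\big)
\]
satisfies $\dot V=-2(x_1-\frac12)^2-\frac35x_2-\frac25x_2^2$. So $n$ stays in a compact subset of $(0,1)$, while $x_2$ takes arbitrarily small values $\zeta$.

At such a time, switch to $u=3$. Since $\dot x_2\le x_2$, we have $x_2\le\frac18$ for a time of at least $\log\frac1{8\zeta}$. During that time, $\frac d{dt}\log\frac n{1-n}=\epsilon(4x_1+4x_2-5)\le-\epsilon/2$. Thus $n$ can be made as small as we like from any state. Repeating the maneuver proves the claim.
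\end{proof}

\section{Conclusion}

We determined the dynamic capacity of a commons shared by any number of responsible populations. For a regular floor, it separates the caps under which every schedule sustains the resource in the mean from those under which a tragedy can be induced. With one responsible population, rewarding mutual cooperation keeps the static equilibrium level positive against many players. The same reward pushes the dynamic capacity below the static one, and it allows an oscillating tragedy in equilibrium. Formula \eqref{eq:odds} shows two ways to recover capacity: reward unilateral cooperation more strongly, or impose a floor on extraction along with the cap.

Several questions remain open. We have not treated the critical case $\uhi=u^\dagger$, or caps above $u^\dagger$ at the finitely many irregular floors. For $K\ge2$, we do not know the exact condition that also rules out the intermittent crashes of Proposition~\ref{prop:crash}. Policies with $\gamma_k\ge1$, discounted payoffs, and feedback equilibria would need further arguments.

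\begin{thebibliography}{99}
\small
\bibitem{weitz} J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, ``An oscillating tragedy of the commons in replicator dynamics with game-environment feedback,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 113, pp. E7518--E7525, 2016.
\bibitem{tilman} A. R. Tilman, J. B. Plotkin, and E. Ak\c{c}ay, ``Evolutionary games with environmental feedbacks,'' \emph{Nature Communications}, vol. 11, 915, 2020.
\bibitem{PN} K. Paarporn and J. Nelson, ``Two competing populations with a common environmental resource,'' arXiv:2405.01437, 2024.
\bibitem{VP} Y. Vahmian and K. Paarporn, ``The tragedy of the commons in multi-population resource games,'' arXiv:2602.20603, 2026.
\bibitem{ito} H. Ito and M. Yamamichi, ``A complete classification of evolutionary games with environmental feedback,'' \emph{PNAS Nexus}, vol. 3, pgae455, 2024.
\bibitem{kawano} Y. Kawano, L. Gong, B. D. O. Anderson, and M. Cao, ``Evolutionary dynamics of two communities under environmental feedback,'' \emph{IEEE Control Systems Letters}, vol. 3, pp. 254--259, 2018.
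\bibitem{betz} K. Betz, F. Fu, and N. Masuda, ``Evolutionary game dynamics with environmental feedback in a network with two communities,'' \emph{Bull. Math. Biol.}, vol. 86, 84, 2024.
\bibitem{shu} L. Shu and F. Fu, ``Eco-evolutionary dynamics of bimatrix games,'' arXiv:2208.13306, 2022.
\bibitem{jiang} Y. Jiang et al., ``Nonlinear eco-evolutionary games with global environmental fluctuations and local environmental feedbacks,'' arXiv:2212.06497, 2022.
\bibitem{chen} Y.-D. Chen et al., ``Fluctuating resource availability stabilizes coexistence beyond the oscillatory tragedy of the commons,'' arXiv:2611.06156, 2026.
\bibitem{PEWW} K. Paarporn, C. Eksin, J. S. Weitz, and Y. Wardi, ``Optimal control policies for evolutionary dynamics with environmental feedback,'' in \emph{IEEE Conference on Decision and Control}, 2018, pp. 1905--1910.
\bibitem{BL} M. Bena\"{\i}m and C. Lobry, ``Lotka--Volterra with randomly fluctuating environments or `how switching between beneficial environments can make survival harder','' \emph{Ann. Appl. Probab.}, vol. 26, 2016.
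\bibitem{HS} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem{PS} S. Patel and S. J. Schreiber, ``Robust permanence for ecological equations with internal and external feedbacks,'' \emph{J. Math. Biol.}, 2018; arXiv:1612.06554.
\bibitem{AAR} D. Angeli, R. Amrit, and J. B. Rawlings, ``On average performance and stability of economic model predictive control,'' \emph{IEEE Trans. Automatic Control}, vol. 57, 2012.
\end{thebibliography}

\end{document}
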